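\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A Deterministic Two-level Method with Subpolynomial Cost for Posterior Means in Elliptic Inverse Problems with Rough Homogeneous Uniform Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Posterior means in inverse problems governed by elliptic equations are usually computed by sampling or by quadrature over the parameters. For rough coefficients, the known cost bounds are fixed powers of the inverse accuracy $1/\varepsilon$. The usual benchmarks are the Monte Carlo cost $\varepsilon^{-2}$ and the cost of one fine forward solve. We show that neither is a barrier. We consider the scalar diffusion equation on the unit cube in any fixed dimension $d\ge2$, with a piecewise polynomial source and finitely many point or averaged observations with Gaussian noise. The coefficient, or its logarithm, is an infinite multilevel spline series with independent uniform parameters. Its amplitudes depend only on the level $j$ and are $\mathcal{O}(2^{-\alpha j})$. For every H\"older exponent $0<\alpha<1$ and every finite contrast, a deterministic two-level method computes posterior means of point values and averages to accuracy $\varepsilon$ with $\varepsilon^{-o(1)}$ operations in total. Its base level is a coarse model integrated by Gauss quadrature. Its correction averages out the fine scales by an exact recursion and never forms a fine mesh. If the amplitudes may also depend on position, we prove that every randomized method needs at least $c\,\varepsilon^{-2d/(d+4\alpha)}$ operations. The upper bound is asymptotic, has very large constants, and does not cover Gaussian priors.
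\end{abstract}

\begin{keyword}
Bayesian Inverse Problems \sep Two-level Methods \sep Rough Coefficients \sep Computational Complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many problems in science and engineering ask for a material property that can be observed only through its effect on a physical field. The standard example is the permeability $K$ of a porous medium, inferred from measurements of a pressure $u$ that solves $-\nabla\cdot(K\nabla u)=f$. Writing $z$ for the parameters of $K$, the data are modelled as
\begin{equation}\label{eq:data}
y=\cG(z)+\eta ,
\end{equation}
where $\cG$ is the forward map and $\eta$ is noise. The Bayesian approach places a prior $\gamma$ on $z$ and asks for the mean of a Quantity of Interest (QoI) $Q(z)$ under the posterior $\gamma^y$~\cite{Stuart}. When the prior is rough, there are infinitely many parameters of slowly decaying importance, and each evaluation of $\cG$ must resolve many spatial scales. We study the total cost of computing $\E^{\gamma^y}[Q]$ to a guaranteed accuracy $\varepsilon$.

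Our starting point is the hybrid two-level Markov chain Monte Carlo (MCMC) method of Yang, Adie, See, Gualandi and Mengaldo~\cite{Yang}. They run a long base chain with a deep learning surrogate and remove its bias with a short chain that uses a numerical solver. The length of the short chain depends only on the ratio of the surrogate error to the discretization error. Two costs remain. The base chain takes order $\varepsilon^{-2}$ steps. The correction takes at least one fine solve, which has order $\varepsilon^{-d}$ unknowns under their first-order error assumption. It is natural to ask whether these costs belong to the problem or to the method.

Earlier work follows three main approaches.

The first approach is sampling. Multilevel MCMC and multilevel ratio estimators spread the samples over a hierarchy of meshes~\cite{HSS,Dodwell,SST}. In favourable cases their cost is, up to logarithms, the larger of $\varepsilon^{-2}$ and the cost of one fine solve. Unbiased variants~\cite{LiLiu,Heng}, surrogate-based importance sampling~\cite{Alsup} and recent multilevel discretizations~\cite{Chronholm} share the Monte Carlo rate.

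The second approach is high-order integration over the parameters, by sparse grids~\cite{SchillingsSchwab} or quasi-Monte Carlo rules~\cite{DGLS,GHS}. Convergence in the parameters can be exponential when their number is fixed~\cite{BNT}. For infinite expansions with algebraic decay, the rates are algebraic. For the multilevel expansions considered here, with amplitudes $2^{-\alpha j}$, the $n$-term Legendre approximation theory of Bachmayr, Cohen and Migliorati~\cite{BCM} gives every rate below $\alpha/d$.

The third approach expands the solution in the fluctuation of the coefficient and solves deterministic equations for the moments~\cite{BN,BNK}. It is the closest to ours. The term of order $p$ involves a problem in about $pd$ space variables, so it is mainly used for small fluctuations and low orders.

To our knowledge, for rough priors in dimension $d\ge2$, none of these approaches has given a cost below a fixed power of $1/\varepsilon$. We prove that the accuracy $\varepsilon=2^{-L}$ can be reached deterministically with
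\begin{equation}\label{eq:headline}
\exp\Big(C\,\frac{L\log\log L}{\log L}\Big)=\varepsilon^{-o(1)}
\end{equation}
operations (Theorem~\ref{thm:main}). This count includes all precomputation. It is eventually smaller than the number of cells of a uniform mesh of size $\varepsilon^{c}$, for every $c>0$. The result holds on the unit cube, for a piecewise polynomial source and finitely many point or averaged observations. The prior is a uniform multilevel spline prior that is \emph{homogeneous}, meaning that its amplitudes depend only on the level. Its H\"older exponent may be arbitrarily small and its contrast arbitrarily large.

Homogeneity cannot simply be dropped. If the amplitudes may depend on position, every randomized method needs at least $c\,\varepsilon^{-2d/(d+4\alpha)}$ operations (Theorem~\ref{thm:lower}). This exponent tends to the Monte Carlo value $2$ as $\alpha\to0$. Hence no analysis that uses only the sizes, smoothness and supports of the terms of the prior can give~\eqref{eq:headline}.

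The method keeps the division into a base and a correction. The base model has about $\sqrt L$ cells and parameters. The remaining fluctuation is then a negative power of $L$, so a perturbation series of order $p\approx L/\log L$ is accurate enough. We need the mean of this series at cost $p^{o(p)}$. Each term is a product of chains of interactions between nearby cubes. When the cubes are subdivided, the interactions that become well separated factorize. Distant groups of chains are independent, and translated groups have the same mean. Only $(C\log L)^{Cp}$ different connected groups therefore occur on each scale, and their means satisfy a closed recursion.

Several ingredients are borrowed. The splitting into near and far interactions is that of the fast multipole method~\cite{GR}. Inverting a coarse version of a second-kind equation is the classical two-grid idea~\cite{Atkinson}. Truncating an analytic series and computing its coefficients from connected clusters follows Barvinok~\cite{Barvinok} and Patel and Regts~\cite{PatelRegts}. Averaging one scale at a time is the principle of the renormalization group~\cite{Brydges}. Our contribution is the closed moment recursion and the choice of scales that makes its total cost subpolynomial. The result concerns complexity: the constants are very large, and we make no claim about practical running times.

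Section~\ref{sec:approach} gives the setup (Section~\ref{sec:setup}), the two approximations of the forward problem (Section~\ref{sec:forward}), and the estimator with its error and cost (Section~\ref{sec:twolevel}). Section~\ref{sec:model} treats a model problem and proves the lower bound. Section~\ref{sec:conclusion} discusses limitations.

\section{A new approach to the computation of posterior means}
\label{sec:approach}

\subsection{Setup of the Bayesian inverse problem}
\label{sec:setup}

Let $D=(0,1)^d$ with $d\ge2$. A cube of level $j$ is a half-open dyadic cube of side $2^{-j}$. A function is \emph{piecewise polynomial} if it is a polynomial on each cube of some fixed level.

Fix a nonempty set $\mathcal I\subset\{1,\dots,d\}$ and a vector $e$ in the span of the unit vectors $e_i$, $i\in\mathcal I$. Let $V$ consist of the functions in $H^1(D)$ that vanish on the faces $x_i=0$ and $x_i=1$ for $i\in\mathcal I$. Given a piecewise polynomial $f$, the state is $u=e\cdot x+v$, where $v\in V$ satisfies
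\begin{equation}\label{eq:pde}
\int_D K\,(e+\nabla v)\cdot\nabla\phi=\int_D f\phi\qquad\text{for all }\phi\in V .
\end{equation}
This includes the homogeneous Dirichlet problem and the mixed boundary conditions used in~\cite{Yang}.

\begin{assumption}\label{ass:prior}
The coefficient is $K=\varphi(m)$, with $\varphi(\zeta)=\zeta$ or $\varphi(\zeta)=\exp\zeta$, and
\begin{equation}\label{eq:prior}
m=\bar m+\sum_{j\ge0}m_j,\qquad
m_j(x)=c_j\sum_{\psi\in\Psi}\sum_{n\in\Z^d}z_{j,n,\psi}\,\psi(2^jx-n).
\end{equation}
Here $\bar m$ is continuous and piecewise polynomial. The set $\Psi$ is a finite family of continuous, compactly supported functions that are polynomials on each cube of level $1$. The amplitudes satisfy $|c_j|\le c_*2^{-\alpha j}$ with $0<\alpha<1$. Under the prior $\gamma$, the parameters $z_{j,n,\psi}$ are independent and uniform on $[-1,1]$. Finally, $K\ge K_{\min}>0$ on $D$ for all parameter values.
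\end{assumption}

Hierarchical hat functions and continuous, compactly supported spline wavelets are examples. We have $\|m_j\|_\infty\le C2^{-\alpha j}$ and $\|\nabla m_j\|_\infty\le C2^{(1-\alpha)j}$. Summing over $j$ gives $\|K\|_{C^\alpha}\le C$ uniformly in $z$.

\begin{assumption}\label{ass:obs}
Each of the observables $\cF=(\cF_1,\dots,\cF_{k'})$ has one of the forms
\[
u(x_0),\qquad K(x_0),\qquad \int_Dg\,u,\qquad \int_Dg\,K,\qquad \int_Dg\,K\partial_iu ,
\]
with $x_0\in D$ and $g$ piecewise polynomial. The forward map is $\cG=(\cF_1,\dots,\cF_k)$ with $k\le k'$. The QoI is $Q=P(\cF)$ for a polynomial $P$. The noise $\eta$ is independent of $z$ and centred Gaussian with positive definite covariance $\Sigma$.
\end{assumption}

We call the points $x_0$ \emph{marked points}. By Bayes' rule~\cite{Stuart},
\begin{equation}\label{eq:ratio}
\E^{\gamma^y}[Q]=\frac{\E^\gamma[P(\cF)\exp(-\Phi(\cF))]}{\E^\gamma[\exp(-\Phi(\cF))]},
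\qquad \Phi(\cF)=\tfrac12(y-\cG)^{\top}\Sigma^{-1}(y-\cG).
\end{equation}
Both integrals have the form $\E^\gamma[H(\cF)]$, where $H$ is one of the entire functions $P\exp(-\Phi)$ and $\exp(-\Phi)$ on $\mathbb C^{k'}$.

The inputs of the method are an integer $L$, the data $y$, the covariance $\Sigma$, the amplitudes and the marked points. The target accuracy is $2^{-L}$, and we require
\begin{equation}\label{eq:noise}
\|\Sigma^{-1}\|\,(1+|y|^2)\le L .
\end{equation}
For fixed data this holds for all large $L$. It implies that $|H|+|\nabla H|\le \exp(CL)$ on any fixed bounded subset of $\mathbb C^{k'}$.

We count real arithmetic operations, comparisons, memory accesses and evaluations of elementary functions. Constants $c,C>0$ may depend on the fixed objects in~\eqref{eq:pde} and in the two assumptions, but not on the inputs or on $z$. We write $\cN$ for any bound of the form
\[
\cN=\exp(CL\log\log L/\log L).
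\]
A product of a fixed number of such bounds is again of this form. We let $d_0\ge1$ bound the total degrees of all polynomial pieces above.

The method has five parameters:
\begin{equation}\label{eq:param}
\ell=\Big\lfloor\frac{\log_2L}{2d}\Big\rfloor,\quad J=C_1L,\quad p=\Big\lceil\frac{C_2L}{\log L}\Big\rceil,\quad N=C_3L,\quad M=C_4L .
\end{equation}
They are the coarse level, the fine level, two truncation orders and a number of quadrature nodes. The positive integers $C_1,\dots,C_4$ are chosen in Theorem~\ref{thm:error}. Constants in error bounds do not depend on them, while constants in cost bounds may. Throughout, $L$ exceeds a sufficiently large constant. In particular $\bar m$, $f$ and each $g$ are polynomials on the cubes of level $\ell$.

\subsection{Approximation of the forward problem}
\label{sec:forward}

We first rewrite~\eqref{eq:pde} as an integral equation on the torus $\T=(\R/2\Z)^d$. Distances are measured in the maximum norm. Let $\pi:\T\to\overline D$ be the folding map, $\pi(x)_i=\operatorname{dist}(x_i,2\Z)$. Extend $K$, $\bar m$ and $m_j$ from $\overline D$ by composition with $\pi$. Extend $v$ and $f$ oddly in $x_i$ for $i\in\mathcal I$, and evenly in the other variables. Extend $e$ to a piecewise constant field $E$ with the same parities as $\nabla v$, and put $W=E+\nabla v$. Then
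\[
-\nabla\cdot(KW)=f,\qquad \nabla\cdot E=0\qquad\text{on }\T .
\]
Indeed, it suffices to test with functions that have the parity of $v$. These restrict to elements $\phi$ of $V$, and $\int_De\cdot\nabla\phi=0$.

Let $G$ be the periodic Green function, $-\Delta G=\delta_0-2^{-d}$. Let $\Lambda_i$ be convolution with $\partial_iG$, and let $\Gamma_{il}$ be convolution with the distribution $-\partial_i\partial_lG$. The matrix operator $\Gamma$ is the orthogonal projection of $L^2(\T)^d$ onto gradients. We have $\Gamma KW=\Lambda f$ and $\Gamma W=W-E$, and $v$ has mean zero. Therefore
\begin{equation}\label{eq:integral}
\cA W=\Lambda f+KE,\qquad \cA:=K+[\Gamma,K],\qquad v=-\Lambda\cdot W,
\end{equation}
where $[\Gamma,K]=\Gamma K-K\Gamma$. On $D$ we have $\nabla u=W$, so every observable is expressed through $K$, $W$ and $v$.

Put $q=d/(1-\alpha)>d$. Unlabelled operator norms are taken on $L^q(\T)$, where $\Gamma$ is bounded by the Calder\'on--Zygmund theorem~\cite{SteinWeiss}. The norm $\|\cdot\|_\infty$ is the supremum over all points.

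\subsubsection{Fine-level approximation}

Fix a large integer $R$ that exceeds the diameters of the supports of the functions in $\Psi$. Two cubes of level $j$ in $\T$ are \emph{near} if their centres are within distance $R2^{-j}$, and \emph{far} otherwise. Near cubes have near parents, and all cubes of level $0$ are near. A pair of cubes is \emph{new} if it is far and its parents are near. Each cube belongs to at most $C$ near or new pairs. For $T\in\{\Lambda_i,\Gamma_{il}\}$, define
\[
T^j=\sum_{B,B'\text{ far, of level }j}\one_B\,T\,\one_{B'} .
\]
This operator has a bounded kernel. It is carried by the disjoint union of the new pairs of levels at most $j$.

\begin{proposition}\label{prop:operator}
Let $K$ be complex valued, with $\operatorname{Re}K\ge K_{\min}/2$ and $\|K\|_{C^\alpha(\T)}\le C$. Then, for all $j\ge0$,
\begin{equation}\label{eq:opbounds}
\|\Gamma^j\|\le C,\qquad \|[\Gamma-\Gamma^j,K]\|+\|\Lambda-\Lambda^j\|_{q\to\infty}\le C2^{-\alpha j},
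\end{equation}
and $\|\cA^{-1}\|\le C$.
\end{proposition}

\begin{proof}
The operator $\Gamma-\Gamma^j$ is the sum of the blocks $\one_B\Gamma\one_{B'}$ over near pairs. There are at most $C$ blocks in each row and column, so its norm is at most $C\|\Gamma\|$. In the block $\one_B[\Gamma,K]\one_{B'}$ we may subtract from $K$ its value at the centre of $B$. This block thus has norm at most $C2^{-\alpha j}$, which gives the commutator bound. Both arguments also apply on $L^2$.

Next, $|\nabla G(x)|\le C|x|^{1-d}$. The norm of this function in $L^{q/(q-1)}$ on a ball of radius $C2^{-j}$ is at most $C2^{-j(1-d/q)}=C2^{-\alpha j}$. H\"older's inequality completes the proof of~\eqref{eq:opbounds}.

With $\Gamma^\perp=I-\Gamma$ we have
\[
\cA=\Gamma K\Gamma+2\,\Gamma K\Gamma^\perp+\Gamma^\perp K\Gamma^\perp .
\]
This operator is block triangular on $L^2$, and its diagonal blocks are coercive. Hence $\|\cA^{-1}\|_{2\to2}\le C$. Choose a fixed $j$ so large that $K+[\Gamma-\Gamma^j,K]$ is inverted by the same Neumann series on $L^2$ and on $L^q$. If $\cA w=F\in L^q$, then
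\[
w=\big(K+[\Gamma-\Gamma^j,K]\big)^{-1}\big(F-[\Gamma^j,K]w\big).
\]
The operator $[\Gamma^j,K]$ has a bounded kernel, so $\|w\|_q\le C\|F\|_q+C\|w\|_2\le C\|F\|_q$.
\end{proof}

We now make the kernels polynomial. On a cube $B$ of level $j$ with centre $x_B$, we use the \emph{local coordinate} $\xi=2^j(x-x_B)\in[-\frac12,\frac12)^d$. Away from the origin, the convolution kernel $\kappa$ of $T$ is harmonic and is bounded by $C|x|^{-d}$. A bounded harmonic function on a ball extends holomorphically, with a comparable bound, to a polydisc of comparable radius. Hence, if $R$ is large enough, then for each new pair of level $j$ the function
\[
\zeta\mapsto\kappa(x_B-x_{B'}+2^{-j}\zeta)
\]
is holomorphic and bounded by $C2^{jd}$ for $\max_i|\zeta_i|\le4$.

For $j\le J$, Taylor's theorem gives a polynomial $\hat\kappa$ of degree at most $CJ$ that approximates this function within $2^{-J}$ for $\max_i|\zeta_i|\le2$. We choose one such polynomial for each triple $(T,j,x_B-x_{B'})$. There are $\mathcal O(J)$ triples, and all these polynomials can be computed with $L^{C}$ operations (\ref{app:kernel}).

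Let $\hat T^j$ be obtained from $T^j$ by using the kernel $\hat\kappa(\xi-\xi')$ on each new pair. The two kernels differ by at most $2^{-J}$. Thus~\eqref{eq:opbounds} also holds for $\hat\Gamma^j$ and $\hat\Lambda^j$ when $j\le J$.

Write
\[
m^j=\bar m+\sum_{i<j}m_i,\qquad r_j=m^J-m^j .
\]
The \emph{fine model} is~\eqref{eq:integral} with coefficient $\varphi(m^J)$ and operators $\hat T^J$. It will never be solved for any value of $z$.

\subsubsection{Coarse-level approximation}

Let $m^\circ$ be constant on each cube of level $\ell$ and equal to $m^\ell$ at its centre. The \emph{coarse model} is~\eqref{eq:integral} with coefficient $K^\circ=\varphi(m^\circ)$ and operators $\hat T^\ell$. We connect the two models with a complex parameter $s$:
\begin{equation}\label{eq:homotopy}
K(s)=\varphi\big(m^\circ+s(m^\ell-m^\circ+r_\ell)\big),\qquad
T(s)=\hat T^\ell+s\,T^{\rm f},\qquad T^{\rm f}:=\hat T^J-\hat T^\ell .
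\end{equation}
Substituting these in~\eqref{eq:integral} defines $\cA(s)$, $W(s)$, $v(s)$ and observables $\cF(s)$. The coarse model is $s=0$ and the fine model is $s=1$.

\begin{proposition}\label{prop:homotopy}
There is $c>0$ such that $\cF(s)$ is holomorphic for $|s|\le\varrho:=c\,2^{\alpha\ell/2}$. Uniformly in $z$ and in such $s$,
\[
\|\cA(s)^{-1}\|\le C,\qquad |\cF(s)|\le C,\qquad |\cF(1)-\cF|\le C2^{-\alpha J}.
\]
\end{proposition}

\begin{proof}
For these $s$ we have $\|K(s)-K\|_\infty\le C(1+|s|)2^{-\alpha\ell}$ and $\|\Gamma(s)\|\le C(1+|s|)$. Moreover,
\begin{align*}
T(s)-T&=(1-s)(\hat T^\ell-T)+s(\hat T^J-T),\\
\cA(s)-\cA&=(K(s)-K)+[\Gamma(s),K(s)-K]+[\Gamma(s)-\Gamma,K].
\end{align*}
By~\eqref{eq:opbounds},
\[
\|\cA(s)-\cA\|+\|\Lambda(s)-\Lambda\|_{q\to\infty}\le C(1+|s|)^22^{-\alpha\ell}.
\]
For small $c$ and large $L$, the right-hand side is at most $1/(2\|\cA^{-1}\|)$. Then $\cA(s)^{-1}$ is holomorphic and bounded. So are $W(s)$ in $L^q$ and $v(s)$ in the supremum norm, and hence so is $\cF(s)$. At $s=1$ the same estimates hold with $2^{-\alpha J}$ in place of $2^{-\alpha\ell}$. The resolvent identity gives the last claim.
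\end{proof}

The coarse model can be inverted explicitly. With $S=[\hat\Gamma^\ell,K^\circ]$,
\begin{equation}\label{eq:Z}
\cA(0)^{-1}=\frac1{K^\circ}+Z,\qquad
Z=\frac1{K^\circ}\big(-S+S\,\cA(0)^{-1}S\big)\frac1{K^\circ}.
\end{equation}
We call $\hat T^\ell$ and $Z$ the \emph{coarse kernels}, and $T^{\rm f}$ the \emph{fine kernels}. On each pair of cubes of level $\ell$, a coarse kernel is a polynomial in the local coordinates $(\xi,\xi')$. The operator $\cA(0)$ preserves the space of vector fields that are polynomials of degree at most $CJ$ on each such cube, and this space contains the range of $S$. Hence $Z$ is found by inverting a matrix of size at most $L^C$.

These polynomials satisfy
\begin{equation}\label{eq:coarsebound}
|\hat T^\ell(\xi,\xi')|\le C\sqrt L,\qquad |Z(\xi,\xi')|\le CL
\qquad\text{for complex }|\xi_i|,|\xi_i'|\le1 .
\end{equation}
For the first bound, note that the polydisc $|\xi_i|\le1$ of a cube lies in the corresponding polydisc of each of its ancestors, and that $2^{\ell d}\le\sqrt L$. The same bound then holds for $S$. The second bound follows from~\eqref{eq:Z} and $\|\cA(0)^{-1}\|\le C$.

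\subsection{Deterministic two-level estimator with uniform prior}
\label{sec:twolevel}

We introduce a second variable $t$ that records polynomial degrees. In each coarse kernel, replace the local coordinates $(\xi,\xi')$ of level $\ell$ by $(t\xi,t\xi')$. In each fine kernel, replace $\hat\kappa(\xi-\xi')$ by $\hat\kappa(t(\xi-\xi'))$ on every new pair. This defines $T(s,t)$, $\cA(s,t)$ and $Z(t)$. Put
\begin{gather}
\mathcal B=\frac1{K^\circ}+Z(t),\qquad \mathcal V=\cA(s,t)-\cA(0,t),\nonumber\\
W(s,t)=\sum_{a\ge0}(-\mathcal B\mathcal V)^a\,\mathcal B\,\big(\Lambda(s,t)f+K(s)E\big),\label{eq:neumann}
\end{gather}
and $v(s,t)=-\Lambda(s,t)\cdot W(s,t)$. Let $\cF(s,t)$ be the corresponding observables. For small $s$ we have $\cF(s,1)=\cF(s)$. Define coefficients $H_{a,b}=H_{a,b}(z)$ by
\begin{equation}\label{eq:Hst}
H\big(\cF(0)+\cF(s,t)-\cF(0,t)\big)=\sum_{a,b\ge0}H_{a,b}\,s^at^b .
\end{equation}

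Call a parameter \emph{coarse} if its level is below $\ell$. At most $C\sqrt L$ coarse parameters affect $K$. Let $\mathbf E_{\rm c}$ be the tensor Gauss--Legendre rule with $M$ nodes in each of them. Its weights are positive and sum to one. Let $\E_{\rm f}$ be the exact expectation over all other parameters. The two-level estimator of $\E^\gamma[H(\cF)]$ is
\begin{equation}\label{eq:estimator}
\mathbf E^{\rm two}[H]=\underbrace{\mathbf E_{\rm c}\big[H(\cF(0))\big]}_{\text{base}}
+\underbrace{\mathbf E_{\rm c}\Big[\sum_{a=1}^p\sum_{b=0}^N\E_{\rm f}[H_{a,b}]\Big]}_{\text{correction}} .
\end{equation}
We first bound its error and then show how to evaluate it.

\begin{thm}\label{thm:error}
Let Assumptions~\ref{ass:prior} and~\ref{ass:obs} and condition~\eqref{eq:noise} hold. For every $A>0$, the constants in~\eqref{eq:param} can be chosen so that, for all large $L$,
\[
\big|\E^\gamma[H(\cF)]-\mathbf E^{\rm two}[H]\big|\le \exp(-AL).
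\]
\end{thm}

\begin{proof}
Let $H_a=\sum_bH_{a,b}$, which is the Taylor coefficient of $s^a$ in $H(\cF(s))$. The error equals $\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where
\begin{align*}
\mathrm I&=\E^\gamma[H(\cF)]-\mathbf E_{\rm c}\E_{\rm f}[H(\cF)],&
\mathrm{II}&=\mathbf E_{\rm c}\E_{\rm f}\big[H(\cF)-H(\cF(1))\big],\\
\mathrm{III}&=\mathbf E_{\rm c}\E_{\rm f}\Big[\sum_{a>p}H_a\Big],&
\mathrm{IV}&=\mathbf E_{\rm c}\E_{\rm f}\Big[\sum_{a=1}^p\sum_{b>N}H_{a,b}\Big].
\end{align*}

For term I, let one coarse parameter vary in a fixed small complex neighbourhood of $[-1,1]$ while the others remain real. Proposition~\ref{prop:operator} and~\eqref{eq:integral} show that $H(\cF)$ is holomorphic there and bounded by $\exp(CL)$. The error of the univariate Gauss rule is therefore at most $\exp(CL-cM)$~\cite{Trefethen}. Replacing the integrals by quadratures one at a time gives
\[
|\mathrm I|\le C\sqrt L\,\exp(CL-cM).
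\]
The integrand is Lipschitz with constant $\exp(CL)$. So it is enough to compute the nodes and weights to $\mathcal O(M)$ digits, which takes $L^C$ operations.

For terms II and III, Proposition~\ref{prop:homotopy} and Cauchy's estimate give
\[
|\mathrm{II}|\le\exp(CL)\,2^{-\alpha J},\qquad |\mathrm{III}|\le\exp(CL)\,\varrho^{-p}.
\]
Since $\log\varrho\ge c\log L$, we have $\varrho^{-p}\le\exp(-cC_2L)$.

For term IV, let $|t|\le2$ and take operator norms with respect to $\|\cdot\|_\infty$. The coarse kernels have norm at most $CL$ by~\eqref{eq:coarsebound}. A fine kernel is bounded by $C2^{jd}$ on the new pairs of level $j$. Each level thus contributes at most $C$ to its norm, and the total is at most $CJ$. For large $L$, all these norms are at most $L^2$. Hence $\|\mathcal B\|\le CL^2$ and $\|\mathcal V\|\le CL^2|s|$ for $|s|\le1$.

It follows that~\eqref{eq:neumann} converges for $|s|\le L^{-5}$, and that $|\cF(s,t)|\le CL^6$ there. By Schwarz's lemma, $|\cF(s,t)-\cF(0,t)|\le1$ for $|s|\le L^{-12}$. Cauchy's estimate in both variables now gives $|H_{a,b}|\le\exp(CL)L^{12a}2^{-b}$, so
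\[
|\mathrm{IV}|\le\exp(CL)\,p\,L^{12p}\,2^{-N}\le\exp(CL+13C_2L)\,2^{-N}.
\]

Choose $C_1$, $C_2$ and $C_4$ large, and then choose $C_3$ large.
\end{proof}

It remains to evaluate $\E_{\rm f}[H_{a,b}]$, which is an expectation over about $2^{Jd}$ parameters. We describe its terms by the following objects. Fix a level $j$ with $\ell\le j\le J$.

A \emph{letter} is a tuple $(B,\nu,\tau,\mu)$. Here $B$ is a cube of level $j$ in $\T$, $\nu\in\mathbb N_0^d$ and $\tau\in\mathbb N_0$. The measure $\mu$ is either Lebesgue measure or the Dirac mass at a marked point of $B$.

A \emph{word} $\omega$ is a sequence of $n\ge1$ letters in which consecutive cubes are near. Each consecutive pair, called a \emph{link}, carries a choice of one of the scalar fine kernels. The value of the word is
\begin{equation}\label{eq:word}
X_j(\omega)=\int_{B_1\times\dots\times B_n}\ \prod_{i=1}^n\xi_i^{\nu_i}\,r_j(x_i)^{\tau_i}\ \prod_{i=1}^{n-1}T_i^{\rm f}(x_i,x_{i+1};t)\ \prod_{i=1}^n\mu_i(dx_i),
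\end{equation}
where $\xi_i$ is the local coordinate of the point $x_i\in B_i$. This is a polynomial in $t$ and in the parameters of levels $j,\dots,J-1$.

A \emph{diagram} $\Omega$ is an unordered finite collection of words, with repetitions allowed. Its value $X_j(\Omega)$ is the product of the values of its words. Its size and weight are
\[
|\Omega|=\sum_{\text{letters}}(1+\tau),\qquad \operatorname{wt}(\Omega)=\sum_{\text{letters}}(|\nu|+d_0\tau).
\]
Put $N_1=N+3d_0p$. Since $N_1/p\le C\log L$, we have for every fixed integer $C'\ge1$
\begin{equation}\label{eq:binom}
C^p\binom{N_1+C'p}{C'p}\le(C\log L)^{C'p}\le\cN .
\end{equation}

\begin{proposition}\label{prop:count}
Fix a set of at most $Cp$ cubes of one level. At most $\cN$ diagrams of size at most $2p+1$ and weight at most $N_1$ have all their cubes in this set.
\end{proposition}

\begin{proof}
Order the cubes, and list the words in the order of their first cubes. The sequence of first cubes is then determined by the number of words that start in each cube. This leaves at most $2^{Cp+2p+1}$ possibilities. There are at most $C^p$ possibilities for the lengths of the words and the exponents $\tau$, because their sum is at most $2p+1$. Each further cube is near the previous one, so there are at most $C^p$ possibilities for these cubes, the kernels and the measures. Finally, the exponents $\nu$ form at most $3dp$ nonnegative integers with sum at most $N_1$. Now apply~\eqref{eq:binom}.
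\end{proof}

It is essential here that the words are unordered. Ordered lists would give a factor $p^{cp}$, which is a power of $1/\varepsilon$.

\begin{proposition}\label{prop:expand}
Fix the coarse parameters. With $\cN$ operations one can compute numbers $h_{a,b,\Omega}$ such that the series~\eqref{eq:Hst} equals
\begin{equation}\label{eq:expand}
\sum_{a\le p}\sum_{b\le N}\sum_\Omega h_{a,b,\Omega}\,s^at^b\,X_\ell(\Omega)
\end{equation}
modulo $s^{p+1}$ and $t^{N+1}$. Only diagrams with $|\Omega|\le2a$ and $\operatorname{wt}(\Omega)\le b+3d_0a$ occur.
\end{proposition}

\begin{proof}
An \emph{open word} is the function of $x_1$ obtained by omitting the first integration in~\eqref{eq:word}. It is zero outside $B_1$. We store each component of a field as a linear combination of terms
\[
s^at^b\times(\text{a diagram})\times(\text{an open word}),
\]
all of level $\ell$. The fields $f$ and $E$ are combinations of open words with one letter. The observables $\cF(s,t)$ are built from them by sums and four kinds of operation.
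\begin{enumerate}
\item[(i)] Multiplication by $K^\circ$, $1/K^\circ$, $g\one_D$ or $K(s)$ changes only the first letter of the open word. For $K(s)$ this follows from
\[
K(s)=\sum_{a\ge0}\frac{s^a}{a!}\,\varphi^{(a)}(m^\circ)\,(m^\ell-m^\circ+r_\ell)^a,
\]
because $m^\ell-m^\circ$ is a polynomial of degree at most $d_0$ on each cube.
\item[(ii)] A fine kernel is carried by the near pairs of level $\ell$. It adds a new first letter with $\nu=0$ and $\tau=0$. It always comes with a factor $s$.
\item[(iii)] A coarse kernel is a combination of terms $t^{|\nu|+|\nu'|}\,\one_B\xi^\nu\,\one_{B'}(\xi')^{\nu'}$. Such a term multiplies the open word by $\one_{B'}(\xi')^{\nu'}$ and integrates it. The resulting word joins the diagram, and $\one_B\xi^\nu$ becomes the new open word.
\item[(iv)] The final integration or point evaluation moves the open word into the diagram.
\end{enumerate}

Whenever a word with one letter and $\tau=0$ joins the diagram, we replace it by its value, which is an explicit number. Any other word, with $n$ letters, has used at least $n-1+\sum_i\tau_i\ge1$ factors $s$. Its size $n+\sum_i\tau_i$ is at most twice that number. So the diagram has size at most $2a$, or $2a+1$ if the open word is included.

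The weight grows by at most $1$ for each factor $t$, by at most $d_0$ for each factor $s$, and by at most $2d_0$ in total through $f$ and $g$. Every term of $\cF_i(s,t)-\cF_i(0,t)$ has $a\ge1$, so it satisfies the two stated bounds. These bounds are preserved under products. We obtain~\eqref{eq:expand} by inserting these series in the Taylor polynomial of $H$ of degree $p$ at $\cF(0)$. The point $\cF(0)$ and this polynomial are computed with $L^C$ operations.

Since $\mathcal V$ is divisible by $s$, only $p+1$ terms of~\eqref{eq:neumann} are needed. The whole computation therefore consists of at most $L^C$ sums, products and operations (i)--(iv). After each of them we discard terms with $a>p$ or $b>N$, and we collect equal terms by sorting. The torus has $2^{d(\ell+1)}\le Cp$ cubes of level $\ell$. By Proposition~\ref{prop:count}, at most $\cN$ terms remain. Each step thus costs $\cN$ operations.
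\end{proof}

The next proposition is the only place where homogeneity is used. We write $[t^b]$ for the coefficient of $t^b$. A pair $(\Omega,b)$ with $b\ge0$ is \emph{admissible} if $|\Omega|\le2p$ and $\operatorname{wt}(\Omega)+b\le N_1$.

\begin{proposition}\label{prop:moments}
After a precomputation of $\cN$ operations, $[t^b]\,\E_{\rm f}[X_j(\Omega)]$ can be evaluated exactly with $L^C$ operations, for every admissible pair at every level $\ell\le j\le J$.
\end{proposition}

\begin{proof}
\emph{Step 1: factorization.} Two words of level $j$ \emph{touch} if they contain cubes $B$ and $B'$ with $\operatorname{dist}(\pi\overline B,\pi\overline{B'})\le R2^{-j}$. This relation divides a diagram into connected components. The value of a word depends only on parameters of level at least $j$ whose basis functions meet its folded cubes. The supports of these functions have diameter less than $R2^{-j}$. Different components therefore depend on disjoint sets of parameters, and $\E_{\rm f}[X_j(\Omega)]$ is the product of the means of the components. If $(\Omega,b)$ is admissible, the coefficient of $t^b$ in this product involves only admissible pairs.

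\emph{Step 2: translation.} Let $\Omega$ be connected and contain no Dirac mass. Suppose that, for some $i$, all its folded cubes are at distance more than $(R+1)2^{-j}$ from both faces $x_i=0$ and $x_i=1$. Each word then lies entirely in one of the halves $0<x_i<1$ and $-1<x_i<0$ of $\T$. Translate the words in the first half by $-2^{-j}e_i$ and those in the second half by $2^{-j}e_i$.

Local coordinates are unchanged. The kernels on the links are also unchanged, because on a near pair of level $j$ they are determined by the relative positions of finer dyadic cubes. All folded points move by $-2^{-j}e_i$. By~\eqref{eq:prior}, $r_j$ is on $\overline D$ the restriction of a field on $\R^d$ whose law is invariant under translations in $2^{-j}\Z^d$. Hence the mean of the diagram is unchanged.

We repeat this move as long as it is allowed, for every $i$. The total translation can be computed directly from the cube indices, which have $\mathcal O(L)$ bits. We call the result \emph{reduced}. Connected diagrams that contain a Dirac mass are also called reduced.

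The folded cubes of a connected diagram of size at most $2p$ form a connected set of at most $2p$ vertices in a graph of bounded degree. If the diagram is reduced, this set lies within distance $Cp\,2^{-j}$ of a corner of $D$ or of a marked point. Such a set can be described by a starting cube and a walk of at most $4p$ steps around a spanning tree. So there are at most $Cp^dC^p$ possible sets. Each has at most $2^{d+1}p$ preimage cubes in $\T$. By Proposition~\ref{prop:count} and its proof, each level has at most $\cN$ admissible pairs with a reduced diagram, and they can be listed with $\cN$ operations.

We store the required coefficients for these pairs in a sorted table. By Steps 1 and 2, the table of a level answers any admissible query at that level with $L^C$ operations.

\emph{Step 3: the finest level.} At level $J$ we have $r_J=0$, and the fine kernels vanish on near pairs. A word thus has value zero unless it has one letter and $\tau=0$. In that case its value is an integral or a point value of a monomial. This gives the table of level $J$.

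\emph{Step 4: recursion.} Suppose that the table of level $j+1$ is known. Let $(\Omega,b)$ be admissible at level $j$. We make four exact substitutions in~\eqref{eq:word}.
\begin{enumerate}
\item[(a)] Split each cube into its $2^d$ children. For a Dirac mass, keep only the child that contains it.
\item[(b)] Expand each $\xi^\nu$ in the local coordinate of the child. Only exponents $\nu'\le\nu$ occur.
\item[(c)] Expand $r_j^\tau=(m_j+r_{j+1})^\tau$. On a child, $m_j$ is a sum of at most $C$ terms. Each is a known number times one parameter of level $j$ times a monomial of degree at most $d_0$.
\item[(d)] If the two children on a link are near, keep the link. Otherwise they form a new pair, and the kernel is
\[
\hat\kappa(t(\xi-\xi'))=\sum_{\nu,\nu'}\hat\kappa_{\nu\nu'}\,t^{|\nu|+|\nu'|}\,\xi^\nu(\xi')^{\nu'} .
\]
Each term of this sum cuts the word in two at that link.
\end{enumerate}
The result is an identity
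\begin{equation}\label{eq:refine}
X_j(\Omega)=\sum\lambda\;t^{b'}\,z^\beta\,X_{j+1}(\Omega'),
\end{equation}
where the numbers $\lambda$ are known and each $z^\beta$ is a monomial in parameters of level $j$.

No substitution increases the size. Substitutions (a)--(c) do not increase the weight, and (d) increases it by the power of $t$ that it introduces. Only terms with $b'\le b$ contribute to the coefficient of $t^b$. For these,
\[
\operatorname{wt}(\Omega')+(b-b')\le\operatorname{wt}(\Omega)+b\le N_1,
\]
so $(\Omega',b-b')$ is admissible. The parameters of level $j$ are independent of those of higher levels. Therefore
\begin{equation}\label{eq:recursion}
[t^b]\,\E_{\rm f}[X_j(\Omega)]=\sum_{b'\le b}\lambda\;\E[z^\beta]\;[t^{b-b'}]\,\E_{\rm f}[X_{j+1}(\Omega')],
\end{equation}
where the sum runs over the terms of~\eqref{eq:refine} with $b'\le b$. The moment $\E[z^\beta]$ is $\prod_\iota(\beta_\iota+1)^{-1}$ if all $\beta_\iota$ are even, and zero otherwise.

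We count the terms. Substitutions (a) and (c) give at most $C^p$ choices. Substitution (b) chooses at most $2dp$ nonnegative integers with sum at most $N_1$. Substitution (d) chooses at most $4dp$ such integers. By~\eqref{eq:binom}, the sum~\eqref{eq:recursion} has at most $\cN$ terms, and each costs $L^C$ operations. There are at most $\cN$ entries on each of at most $J+1$ levels, which proves the claim.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider problem~\eqref{eq:pde} on the unit cube, with $f$ piecewise polynomial, under Assumptions~\ref{ass:prior} and~\ref{ass:obs}. There are constants $C$, $L_0$ and a deterministic algorithm with the following property. For every $L\ge L_0$ and all $y,\Sigma$ that satisfy~\eqref{eq:noise}, the algorithm returns a number $\widehat Q$ with
\[
\big|\E^{\gamma^y}[Q]-\widehat Q\big|\le2^{-L},
\]
and it uses at most $\exp(CL\log\log L/\log L)$ operations. The constants do not depend on $y$, $\Sigma$, the marked points or the amplitudes allowed by Assumption~\ref{ass:prior}.

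In particular, for fixed data and every $\delta>0$, the accuracy $\varepsilon$ is reached with $\mathcal O(\varepsilon^{-\delta})$ operations.
\end{thm}

\begin{proof}
Take $\widehat Q=\mathbf E^{\rm two}[P\exp(-\Phi)]\big/\mathbf E^{\rm two}[\exp(-\Phi)]$. The observables are uniformly bounded. Hence $|Q|\le C$, and the denominator in~\eqref{eq:ratio} is at least $\exp(-CL)$. Theorem~\ref{thm:error} with $A$ large gives the error bound.

For the cost, we compute the polynomials $\hat\kappa$ and the tables of Proposition~\ref{prop:moments} once. The rule $\mathbf E_{\rm c}$ has at most $M^{C\sqrt L}\le\cN$ nodes. At each node we compute $Z$ and the expansion~\eqref{eq:expand}. For $a\le p$ and $b\le N$ we then have
\[
\E_{\rm f}[H_{a,b}]=\sum_{b'\le b}\sum_\Omega h_{a,b',\Omega}\,[t^{b-b'}]\,\E_{\rm f}[X_\ell(\Omega)] .
\]
Every pair that occurs here is admissible, because $|\Omega|\le2a$ and $\operatorname{wt}(\Omega)+b-b'\le b+3d_0a\le N_1$. Each node therefore costs $\cN$ operations, and so does the whole estimator.
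\end{proof}

Since $P$ is an arbitrary fixed polynomial, the theorem also covers posterior variances and covariances. The tables do not depend on $y$ or $\Sigma$ and can be reused for new data.

\section{A model problem}
\label{sec:model}

We use the boundary conditions of the Poisson example in~\cite{Yang}. Thus $u=0$ at $x_1=0$, $u=1$ at $x_1=1$, and there is no flux through the other faces. This corresponds to $\mathcal I=\{1\}$ and $e=e_1$. We take $f=0$ and
\begin{equation}\label{eq:model}
K(x)=1+\theta\sum_{j\ge0}2^{-\alpha j}\sum_{n}\chi_{j,n}\,z_{j,n}\,\psi(2^jx-n),
\end{equation}
where $\psi(x)=\prod_i(1-|2x_i-1|)_+$ is the hat function supported in $[0,1]^d$. The numbers $\chi_{j,n}\in\{0,1\}$ are part of the description of the prior. The condition $0<\theta<1-2^{-\alpha}$ ensures uniform ellipticity.

\subsection{Homogeneous prior}

If all $\chi_{j,n}=1$, Assumption~\ref{ass:prior} holds. Suppose that the pressure is observed at finitely many points. Theorem~\ref{thm:main} then gives the posterior mean and variance of $K(x_0)$ or $u(x_0)$, at any requested point, with $\varepsilon^{-o(1)}$ operations. The same holds for the effective conductivity
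\begin{equation}\label{eq:conductivity}
Q(K)=\int_DK\partial_1u=\min_{v\in V}\int_DK\,|e_1+\nabla v|^2 .
\end{equation}

\subsection{Inhomogeneous prior}

Now let the $\chi_{j,n}$ be arbitrary, and suppose that an algorithm learns them by adaptive queries. We charge only for these queries. It suffices to consider uninformative observations, for which the posterior equals the prior. The proof below combines Bakhvalov's averaging argument~\cite{Novak} with the antichain argument of Erd\H{o}s~\cite{Erdos}.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $0<\alpha<1$, and let $\theta>0$ be sufficiently small. Suppose that, for every choice of $(\chi_{j,n})$, a randomized algorithm estimates the prior mean of~\eqref{eq:conductivity} within $\varepsilon$ with probability at least $3/4$. Then, for small $\varepsilon$, its worst-case number of queries is at least $c\,\varepsilon^{-2d/(d+4\alpha)}$.
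\end{thm}

\begin{proof}
We use a single level $j$ and set the numbers $\chi$ of all other levels to zero. Write $h=2^{-j}$ and $n_h=h^{-d}$. The prior mean is then a function $U$ on $\{0,1\}^{n_h}$. We first show that changing any bit from $0$ to $1$ decreases $U$ by at least $\delta_h=c\,h^{d+2\alpha}$.

Fix a realization $K$ in which the bit of the cell $n$ is $0$, and let $u$ be its solution. Then $K=1$ on that cell and $\|K-1\|_{C^\alpha}\le C\theta$. On $\T$ we have $-\nabla\cdot(K\nabla v)=\nabla\cdot((K-1)e_1)$. The energy estimate, local boundedness and the interior $C^{1,\alpha}$ estimate~\cite[Theorems 8.17 and 8.32]{GT} give $\|\nabla u-e_1\|_\infty\le C\theta$.

Since $\partial_1\psi\not\equiv0$, there is $\phi_0\in C_c^\infty((0,1)^d)$ with
\[
\int|\nabla\phi_0|^2+2\int\psi\,\partial_1\phi_0=-2c_0<0 .
\]
Put $\psi_n=\psi(\cdot/h-n)$, $\phi=h\phi_0(\cdot/h-n)$ and $a=\theta h^\alpha z_{j,n}$. Use $u+a\phi$ as a competitor in~\eqref{eq:conductivity} for the coefficient $K+a\psi_n$, and average over $z_{j,n}$. The odd powers of $a$ have mean zero. For small $\theta$ we obtain
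\begin{align*}
\E\,Q(K+a\psi_n)-Q(K)&\le\E[a^2]\Big(\int|\nabla\phi|^2+2\int\psi_n\nabla u\cdot\nabla\phi\Big)\\
&\le-\frac{c_0\theta^2}{3}\,h^{d+2\alpha}.
\end{align*}
Averaging over the other parameters proves the claim.

Now choose the bits independently and uniformly, and suppose that the algorithm makes at most $n_h/2$ queries. Condition on its random seed and on the answers. Its output is then fixed, and $n'\ge n_h/2$ bits remain independent and uniform. The settings of these bits for which $U$ lies in a given half-open interval of length $\delta_h$ form an antichain. By Sperner's theorem, their probability is at most
\[
2^{-n'}\binom{n'}{\lfloor n'/2\rfloor}\le Cn_h^{-1/2}.
\]
The probability of success is therefore at most
\[
C(1+\varepsilon/\delta_h)\,n_h^{-1/2}\le Ch^{d/2}+C\varepsilon\,h^{-d/2-2\alpha}.
\]
Choose $j$ so that $h^{d/2+2\alpha}$ is comparable to a large constant times $\varepsilon$. For small $\varepsilon$ this probability is below $3/4$. Hence more than $n_h/2\ge c\,\varepsilon^{-2d/(d+4\alpha)}$ queries are needed.
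\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the scalar elliptic inverse problem on the cube with a homogeneous uniform spline prior, posterior means can be computed deterministically at a cost below every power of the inverse accuracy. This holds in every fixed dimension, for arbitrarily small H\"older exponents and for any finite contrast. The two costs that remain in hybrid and multilevel MCMC, namely $\varepsilon^{-2}$ base samples and one fine solve, are therefore not intrinsic to this problem. Polynomial cost does become necessary when the amplitudes may vary freely with position.

The proof has several limitations. It uses bounded parameters, both to control the contrast and to make the fine scales uniformly small, so it does not apply to Gaussian priors. It uses locally supported basis functions and reflection across flat faces, so it does not cover Fourier expansions or curved domains. It also requires $L^{\alpha/(4d)}$ to exceed a large constant, which places the bound far beyond practical accuracies. We leave open whether these restrictions can be removed, and whether a cost polynomial in $\log(1/\varepsilon)$ is possible.

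\appendix

\section{Computation of the kernel polynomials}
\label{app:kernel}

To form the polynomials $\hat\kappa$, it suffices to compute $\partial^\beta G(x)$ with absolute error $\exp(-CL)$, for $1\le|\beta|\le CL$. The points $x$ number $\mathcal O(J)$ and have distance at least $2^{-J}$ from $2\Z^d$. We use the two representations of the periodic heat kernel that underlie Ewald summation~\cite{Ewald}:
\begin{gather*}
\Theta_\sigma(x)=\sum_{n\in\Z^d}\frac{\exp(-|x-2n|^2/4\sigma)}{(4\pi\sigma)^{d/2}}
=2^{-d}\sum_{n\in\Z^d}\exp\big(-\pi^2|n|^2\sigma+\mathrm i\pi n\cdot x\big),\\
\partial^\beta G(x)=\int_0^\infty\partial^\beta\Theta_\sigma(x)\,d\sigma .
\end{gather*}
Here $|\cdot|$ is the Euclidean norm and $\pi$ is the usual constant.

The integrand is holomorphic in the sector $|\arg\sigma|\le\pi/4$. Apply Cauchy's estimate in $x$, with radius $|\sigma|^{1/2}$ in the first series and radius $1$ in the second. This gives
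\[
|\partial^\beta\Theta_\sigma(x)|\le
\begin{cases}
C\beta!\,|\sigma|^{-(d+|\beta|)/2}\exp(-c\,4^{-J}/|\sigma|),&|\sigma|\le1,\\
C\beta!\,\exp(-c|\sigma|),&|\sigma|\ge1 .
\end{cases}
\]
The integrand is thus bounded by $\exp(CL^2)$ in the sector. The ranges $\sigma<8^{-J}$ and $\sigma>CL^2$ contribute less than the required error.

The remaining range is covered by $\mathcal O(L)$ intervals of the form $[\sigma_0,2\sigma_0]$. On each of them, a Gauss rule with $\mathcal O(L^2)$ nodes, computed to $\mathcal O(L^2)$ digits, is accurate enough. At each node we use the first series if $\sigma\le1$ and the second otherwise. The terms with $|n|>CL$ are negligible, and the derivatives of the others are given by elementary recurrences. The total cost is at most $L^C$.

\end{document}
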